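\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{The sharp threshold in the efficiency comparison of\\ explicit Dirichlet shape estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the score-adjusted estimator (SA) of the Dirichlet shape parameters has smaller asymptotic variance, in every component, than the pooled moment estimator (M2). Oikonomidis and Trevezas proved that this happens if no parameter is below $1$. They also gave a lower bound $\ell_k$ for the best threshold in dimension $k$, namely the root of $x\psi_1(x)=3+2/(k-2)$, and asked whether it is exact for $k\ge4$. We prove that it is, and that the ordering remains strict at the threshold. In the exceptional dimension $k=3$, we show that the threshold lies in $(0.26,0.27]$. It follows that the best constant valid in all dimensions is the root $0.3846\ldots$ of $x\psi_1(x)=3$. The ordering extends to all nonnegative linear combinations of the parameters, including the total concentration.
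\end{abstract}

\noindent\textbf{Keywords:} Dirichlet distribution, Score-adjusted estimator, Method of moments, Asymptotic variance, Trigamma function

\section{Introduction}

The Dirichlet family is a basic model for random proportions \citep{ng2011}. Its likelihood equations have to be solved iteratively \citep{minka2000}, so estimators given by explicit formulas are of interest, on their own and as starting points for likelihood corrections \citep{chang2023}. To choose between two such estimators, one needs to know for which parameter values each is the more precise.

The score-adjusted estimator (SA) is due to \citet{tamae2020} for the beta distribution and to \citet{ot2025} for the Dirichlet distribution. Recently, \citet{ot2026} compared it with the marginal moment estimator (M1) and with a pooled moment estimator (M2) that improves on M1. In the beta case, they showed that SA always has the smaller componentwise asymptotic variances. In dimension $k\ge3$, they proved the same when all shape parameters are at least $1$, and found that the ordering can fail when one parameter is small. For the best threshold $c_k^*$ they obtained $\ell_k\le c_k^*\le1$, where $\ell_k$ is the positive root of
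\begin{equation}\label{eq:ell}
x\psi_1(x)=3+\frac{2}{k-2}
\end{equation}
and $\psi_1$ is the trigamma function. Their numerical search gave $c_3^*>0.2602>\ell_3$, and they left open whether $c_k^*=\ell_k$ for $k\ge4$. We know of no upper bound on $c_k^*$ better than theirs.

In this paper, we prove that $c_k^*=\ell_k$ for every $k\ge4$. For example, $c_4^*\approx0.2716$ and $c_5^*\approx0.3007$. For $k=3$ we do not find the exact value, but we prove that $0.26<c_3^*\le0.27$. The dimension-free constant $1$ can therefore be replaced by $\ell_\infty=\lim_k\ell_k\approx0.384665$, and by no smaller number.

Two ingredients come from \citet{ot2026}: the removal of the component index by completing a square, and the use of the multinomial covariance matrix. They work with the eigenvalues of that matrix. We work with its diagonal, to which we apply the inequality of \citet{samuelson1968} and the Gauss--Radau bound of \citet{bai1997}. This loses nothing at leading order when one parameter is fixed and the others grow together, and it settles all $k\ge5$. Dimensions three and four leave less room, and we reduce them by concavity to inequalities in one variable. All the calculations can be checked by hand.

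Section~\ref{sec:background} recalls the two estimators. Section~\ref{sec:decomposition} decomposes the difference of their variances. Section~\ref{sec:five} treats $k\ge5$, and Section~\ref{sec:low} treats $k=4$ and $k=3$. Section~\ref{sec:threshold} determines the threshold, and Section~\ref{sec:conclusion} concludes. Auxiliary inequalities are proved in the Appendix.

\section{Background}\label{sec:background}

Consider a random sample of size $N\geq2$ from the Dirichlet distribution with shape vector $\ba\in(0,\infty)^k$, $k\ge3$. Bars denote sample means, $[k]=\{1,\dots,k\}$, and
\[
n=k-1,\qquad a=\sum_{m=1}^k\alpha_m,\qquad b=a^2-\sum_{m=1}^k\alpha_m^2 .
\]
The SA and M2 estimators of $\alpha_i$ are, respectively,
\[
\frac{n\,\overline{X_i}}{\sum_m\bigl(\overline{X_m\ln X_m}-\overline{X_m}\;\overline{\ln X_m}\bigr)}
\qquad\text{and}\qquad
\frac{\bigl(1-\sum_m\overline{X_m^2}\bigr)\overline{X_i}}{\sum_m\bigl(\overline{X_m^2}-\overline{X_m}^{\,2}\bigr)} .
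\]

\begin{proposition}[{\citealp[Propositions 3 and 4]{ot2026}}]\label{prop:cov}
SA and M2 are asymptotically normal at rate $\sqrt N$, with respective covariance matrices
\begin{align*}
\mathbf T_{ij}&=\frac{a\alpha_i\delta_{ij}}{a+1}+\frac{\alpha_i\alpha_j\,s}{n^2(a+1)}+\frac{\alpha_i\alpha_j(a+2)-a(\alpha_i+\alpha_j)}{n(a+1)},\\
\mathbf W_{ij}&=\frac{a\alpha_i\delta_{ij}}{a+1}+\frac{2a\alpha_i\alpha_j(\alpha_i+\alpha_j)}{b(a+2)}+\frac{a\alpha_i\alpha_j\,p}{b^2(a+1)(a+2)(a+3)},
\end{align*}
where $s=\sum_m\alpha_m(a-\alpha_m)\psi_1(\alpha_m)$ and
\[
p=b^2(2a^2+a+1)+(a^2-1)\Bigl\{4(a+1)\Bigl(a^3-\sum_m\alpha_m^3\Bigr)-2b(3a^2+2a+1)\Bigr\}.
\]
\end{proposition}

We write $\tau_i^2=\mathbf T_{ii}$ and $w_i^2=\mathbf W_{ii}$.

\begin{definition}
The optimal uniform threshold $c_k^*$ is the infimum of all $c>0$ such that $\tau_i^2(\ba)<w_i^2(\ba)$ for every $i\in[k]$ and every $\ba\in[c,\infty)^k$.
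\end{definition}

The trigamma function will enter only through
\[
h(x)=x^2\psi_1(x)-x,
\]
and \eqref{eq:ell} reads $h(\ell_k)=2n\ell_k/(n-1)$. By Lemma~\ref{lem:h} of the Appendix, $h$ is positive and decreasing, and
\begin{equation}\label{eq:constants}
0.27<\ell_4<\tfrac3{11},\qquad \ell_k>0.3\quad(k\ge5),\qquad h(0.27)<0.817,\qquad h(0.3)<0.805 .
\end{equation}
Decimal constants in inequalities are exact rational numbers.

\section{A decomposition of the variance difference}\label{sec:decomposition}

We first separate the total concentration $a$ from the mean composition $\pi_m=\alpha_m/a$. Label the coordinates so that $\pi_1$ is the smallest, and put
\[
t=\pi_1\le1/k,\qquad y=1/t\geq k .
\]
Let $e_2,e_3$ be the second and third elementary symmetric polynomials in $\pi_1,\dots,\pi_k$, and define
\[
r=\frac{n}{2ke_2},\qquad \Delta=n(n-1)-\frac{3n^2e_3}{2e_2^2},\qquad S=\sum_{m=1}^k\Bigl(\frac1{\pi_m}-1\Bigr)h(\alpha_m).
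\]
For fixed $t$, a symmetric convex function of $\pi_2,\dots,\pi_k$ is smallest when these are equal, and largest when all but one equal $t$. Since $2e_2=1-\sum_m\pi_m^2$, we get
\begin{gather}
1\le r_-:=\frac{n^2}{k(1-t)(n-1+kt)}\le r\le r_+:=\frac1{kt(2-kt)},\label{eq:range}\\
\sum_m\Bigl(\frac1{\pi_m}-1\Bigr)\le n\Bigl(y-1+\frac1{y-n}\Bigr).\label{eq:crude}
\end{gather}
The right-hand side of \eqref{eq:crude} is increasing and convex in $y\ge k$.

The dependence on $a$ is described by
\begin{gather*}
\eta(a)=\sqrt{\frac{a+1}{a+2}},\qquad \chi(a)=\frac{(a-1)^2(a+1)}{a(a+2)(a+3)},\qquad \Theta(a)=\frac{(a-1)(a+1)^2}{(a+2)(a+3)},\\
B_k(a)=4n\sqrt{2k}\,\eta+\frac{n^2(a^3+a^2+2)-2n(a+1)(4a^2+9a-1)}{a(a+2)(a+3)} .
\end{gather*}
The bounds we need for these functions are collected in Lemmas~\ref{lem:aux} and~\ref{lem:B} of the Appendix.

\begin{proposition}\label{prop:E}
Let $E_i=n^2(a+1)(w_i^2-\tau_i^2)/\alpha_i^2$. Then
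\begin{equation}\label{eq:identity}
E_i=\frac{2n}{\pi_i}+4nkr\eta^2\pi_i+2nkr\chi-\frac{n^2(a^2-3a-2)+2n(a+1)(5a+7)}{(a+2)(a+3)}+2\Theta\Delta-S .
\end{equation}
In particular, for every $i\in[k]$,
\begin{equation}\label{eq:basic}
E_i\ge G_k(a,r)+2\Theta\Delta-S,
\end{equation}
where
\[
G_k(a,r)=B_k(a)+(r-1)\mu_k(a,r),\qquad \mu_k(a,r)=\frac{4n\sqrt{2k}\,\eta}{1+\sqrt r}+2nk\chi .
\]
The function $G_k$ is increasing and concave in $r$.
\end{proposition}

\begin{proof}
We have $s=na+S$ and $b=2a^2e_2=na^2/(kr)$. Proposition~\ref{prop:cov} therefore gives
\begin{align*}
n^2(a+1)\tau_i^2/\alpha_i^2&=n(n-2)/\pi_i+2n(a+1)+S,\\
n^2(a+1)w_i^2/\alpha_i^2&=n^2/\pi_i+4nkr\eta^2\pi_i+\frac{n^2ap}{b^2(a+2)(a+3)} .
\end{align*}
Since $a^3-\sum_m\alpha_m^3=3a^3(e_2-e_3)$,
\begin{align*}
\frac{n^2ap}{b^2}&=n^2\Bigl\{a(2a^2+a+1)+\frac{2a(a-1)^2(a+1)}{b}-(a-1)(a+1)^2\frac{3e_3}{e_2^2}\Bigr\}\\
&=-n^2(a^2-3a-2)+(a+2)(a+3)\{2nkr\chi+2\Theta(n+\Delta)\}.
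\end{align*}
Subtraction yields \eqref{eq:identity}, because $a+1-\Theta=(a+1)(5a+7)/\{(a+2)(a+3)\}$. The first two terms of \eqref{eq:identity} add up to at least $4n\sqrt{2kr}\,\eta$. This gives \eqref{eq:basic} with
\[
G_k=B_k+4n\sqrt{2k}\,\eta\,(\sqrt r-1)+2nk\chi\,(r-1),
\]
which is the stated function and is increasing and concave in $r$.
\end{proof}

When one parameter stays fixed and the others grow together, both $2\Theta\Delta$ and $S$ are of order $a$. The next lemma controls them through the same two quantities. Put
\[
z_m=\frac{k^2r}{n}\pi_m(1-\pi_m),\qquad v=\frac1k\sum_m(z_m-1)^2,\qquad \sigma=1-z_1,\qquad \omega=\frac v\sigma,
\]
with $\omega=0$ if $\sigma=0$. The $z_m$ have mean $1$, and $z_1$ is the smallest because $t\le\pi_m\le1-t$.

\begin{lemma}\label{lem:z}
We have $0\le\sigma\le1-kt$, $\omega\ge\sigma/n$, and
\begin{gather}
\Delta\ge\frac{n^2}{n-1}\,\sigma\omega\ge0,\label{eq:Delta}\\
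\sum_m\Bigl(\frac1{\pi_m}-1\Bigr)\le kn+k(k+1)(r-1)+\frac{k\sigma}{t(1-t)}\,\frac{\omega}{1+\omega}.\label{eq:recip}
\end{gather}
\end{lemma}

\begin{proof}
From $r\ge1$ and $1-t\ge n/k$ we get $z_1\ge kt$. As $\sum_{m\ge2}(z_m-1)=\sigma$, we have $kv\ge\sigma^2+\sigma^2/n$. This is Samuelson's inequality $\omega\ge\sigma/n$.

Let $\mathbf M=\operatorname{diag}(\boldsymbol\pi)-\boldsymbol\pi\boldsymbol\pi^\top$ and
\[
\mathbf H=\mathbf I-\frac1k\mathbf 1\mathbf 1^\top,\qquad \mathbf K=\frac{n}{2e_2}\mathbf M-\mathbf H,\qquad \mathbf Z=\operatorname{diag}(z_m-1).
\]
Since $\mathbf M\mathbf 1=\mathbf 0$, $\tr\mathbf M=2e_2$ and $\tr\mathbf M^2=4e_2^2-6e_3$, we have $\mathbf{HKH}=\mathbf K$ and $\tr\mathbf K^2=\Delta$. Also $\mathbf K_{mm}=n(z_m-1)/k$ and $\tr\mathbf Z=0$, so
\[
\tr(\mathbf K\,\mathbf{HZH})=nv,\qquad \tr\{(\mathbf{HZH})^2\}=(1-2/k)\,kv=(n-1)v .
\]
The Cauchy--Schwarz inequality gives \eqref{eq:Delta}.

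For \eqref{eq:recip}, average the inequality $(z-z_1)(z-1-\omega)^2/z\ge0$ over $z=z_1,\dots,z_k$. The result is the Gauss--Radau bound
\[
\frac1k\sum_m\frac1{z_m}\le1+\frac{\sigma\omega}{z_1(1+\omega)} .
\]
By Cauchy--Schwarz, $\sum_m\pi_m/(1-\pi_m)\ge1/(2e_2)=kr/n$. It remains to insert both bounds in
\[
\sum_m\Bigl(\frac1{\pi_m}-1\Bigr)=\frac{k^2r}{n}\sum_m\frac1{z_m}-2k-\sum_m\frac{\pi_m}{1-\pi_m}. \qedhere
\]
\end{proof}

\section{Asymptotic efficiency comparison in five or more dimensions}\label{sec:five}

Lemma~\ref{lem:z} allows all dimensions $k\ge5$ to be treated at once.

\begin{theorem}\label{thm:five}
If $k\ge5$ and $\ba\in[\ell_k,\infty)^k$, then $\tau_i^2(\ba)<w_i^2(\ba)$ for every $i\in[k]$.
\end{theorem}

\begin{proof}
Put $\kappa=h(\ell_k)=2n\ell_k/(n-1)$. By \eqref{eq:constants}, $h(\alpha_m)\le\kappa<0.805$ and $a\ge\ell_ky\ge0.3y\geq0.3k$.

\smallskip\noindent\emph{Step 1: $a\le3$.} Here $k\le y\le10a/3\le10$ and $\Theta\Delta\ge0$. By \eqref{eq:crude}, \eqref{eq:basic} and Lemma~\ref{lem:B},
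\[
\frac{E_i}{n}\ge4\sqrt{10}\,\eta-4+\frac8{45}+0.805\Bigl\{k-4-\frac{10a}3-\frac1{10a/3-n}\Bigr\}.
\]
The right-hand side is concave in $a\in[0.3k,3]$. At $a=0.3k$ it exceeds $6.86-0.805\cdot5>0$, and at $a=3$ it exceeds $7.49-0.805\cdot55/6>0$. From now on, let $a\ge3$.

\smallskip\noindent\emph{Step 2: a bound for $S-2\Theta\Delta$.} Set $\theta=(3-10t)/(3+30t)>0$. Lemma~\ref{lem:aux} gives $\Theta\ge a(a-1)/(a+3)\ge\ell_k\theta/t$. By \eqref{eq:Delta} and the equation defining $\ell_k$, it follows that $2\Theta\Delta\ge n\kappa\theta\sigma\omega/t$. Together with \eqref{eq:recip}, this gives
\begin{equation}\label{eq:SD}
S-2\Theta\Delta\le\kappa\{kn+k(k+1)(r-1)+D\},\qquad D=\frac\sigma t\Bigl\{\frac{k}{1-t}\,\frac{\omega}{1+\omega}-n\theta\omega\Bigr\}.
\end{equation}
Let $\omega_*$ maximize the last braces over $\omega\ge\sigma/n$, and put $\beta=\omega_*/(1+\omega_*)$. Either $\omega_*=\sigma/n$, in which case $\beta\le1/k\le1/5$, or $\omega_*$ is a stationary point, in which case
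\[
\beta=1-\sqrt{\frac nk\,\theta(1-t)}\le1-\frac89\cdot\frac{3-10t}{3+12t}\le\frac{1+63t}{9+36t}.
\]
Here we used $n/k\ge4/5$ and $(1-t)(3+12t)^2-(3+30t)(3-10t)=3t+372t^2-144t^3>0$. Since $\sigma\le1-5t$, in both cases
\begin{equation}\label{eq:sb}
\sigma\beta\le\frac5{16},\qquad \sigma\beta\le\frac{1+10t}{5}.
\end{equation}
Indeed, in the second case these follow from the positivity of $5040t^2-748t+29$ and $1935t^2-164t+4$, whose discriminants are negative.

Next, $n(1+\omega_*)\ge n+\sigma=k-z_1$. Using $t\le1/5$ and $k/n\le5/4$, we obtain
\begin{align*}
D&\le\frac{\sigma\beta}{t}\Bigl\{\frac k{1-t}-\theta(k-z_1)\Bigr\}
=k\sigma\beta\Bigl\{\frac1{1-t}+\frac{1-\theta}{t}+\frac kn\theta(1-t)r\Bigr\}\\
&\le k\sigma\beta\Bigl\{\frac56+\frac{15}{1+10t}+\frac54\theta(r-1)\Bigr\}
\le k\Bigl\{\frac{313}{96}+\frac{r-1}4\Bigr\}.
\end{align*}
The last step uses \eqref{eq:sb} and $\theta\le1/(1+10t)$. As $k(k+1)/n\le k+5/2$, \eqref{eq:SD} becomes
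\[
(S-2\Theta\Delta)/n\le0.805k+3.281+(0.805k+2.265)(r-1).
\]

\smallskip\noindent\emph{Step 3: comparison with $G_k$.} By Lemma~\ref{lem:B},
\[
B_k/n\ge8\sqrt2-4+0.805(k-5)>0.805k+3.281 .
\]
Hence it suffices to show that $\mu_k/n\ge0.805k+2.265$, that is,
\begin{equation}\label{eq:slope}
C\sqrt k+(2\chi-0.805)k\ge2.265,\qquad C=\frac{4\sqrt2\,\eta}{1+\sqrt r}.
\end{equation}
For $a\ge13$ this follows from $2\chi>1.29$. For $a\le13$, note that $kt\ge1.5/a$, so $r\le a^2/(3a-2.25)$ by \eqref{eq:range}. This bound, $\eta$ and $\chi$ all increase on $[3,13]$, and we get the following table.
\begin{center}
\begin{tabular}{ccccc}
\toprule
range of $a$ & $k\le$ & $r\le$ & $C\ge$ & $2\chi-0.805\ge$\\
\midrule
$[3,3.6]$ & $12$ & $1.516$ & $2.26$ & $-0.45$\\
$[3.6,6]$ & $20$ & $2.286$ & $2.04$ & $-0.34$\\
$[6,13]$ & $43$ & $4.6$ & $1.68$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
With the constants of any row, the left-hand side of \eqref{eq:slope} is concave in $k$. It exceeds $2.3$ at $k=5$ and at the largest $k$ of the row. This proves \eqref{eq:slope}, so $E_i>0$.
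\end{proof}

\section{Asymptotic efficiency comparison in three and four dimensions}\label{sec:low}

In low dimensions we must also use that $h$ is close to $1/2$ at the large coordinates. Lemma~\ref{lem:h} gives $h(x)<\bar h(x):=(x+1)/(2x+1)$, and
\begin{equation}\label{eq:hbar}
\Bigl(\frac1{\pi_m}-1\Bigr)\bar h(\alpha_m)=\frac1{\pi_m}-\frac12-\frac{2a+1}{2(2\alpha_m+1)} .
\end{equation}
Throughout the section, $J=\sum_{m\ge2}1/\pi_m$.

\begin{theorem}\label{thm:four}
If $\ba\in[\ell_4,\infty)^4$, then $\tau_i^2(\ba)<w_i^2(\ba)$ for every $i\in[4]$.
\end{theorem}

\begin{proof}
Write $\ell=\ell_4$. Then $h(\alpha_m)\le3\ell<9/11$ and $a\ge\ell y>0.27y$. If $y\le7.5$, then \eqref{eq:crude} gives $S\le16.5$, while $G_4\ge B_4>17.5$ and $\Theta\Delta\ge0$. So assume $y>7.5$, and hence $a>2$.

Put $\Theta_*=\Theta(\ell y)$. By Lemma~\ref{lem:aux}, $\Theta\ge\Theta_*\ge0.2295y-1.7>0$. Define
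\[
\Phi(J)=3\ell(y-1)+\begin{cases}3\ell(J-3),&y\le30,\\ J-6+18t,&y>30.\end{cases}
\]
Then $S\le\Phi(J)$. In the second case this follows from \eqref{eq:hbar}, since $\sum_{m\ge2}1/(2\alpha_m+1)\ge9/(2a+3)$ and $9/(2a+3)\le18t$. Thus
\begin{equation}\label{eq:four}
E_i\ge G_4(a,r)+2\Theta_*\Delta-\Phi(J).
\end{equation}

\smallskip\noindent\emph{Step 1: reduction by concavity.} Fix $a$ and $t$. Let $q_2,q_3$ be the second and third elementary symmetric polynomials in $\pi_2,\pi_3,\pi_4$. Then $e_2=q_2+t(1-t)$, $e_3=q_3+tq_2$ and $J=q_2/q_3$. The inequality $\prod_{m\ge2}(\pi_m-t)\ge0$ and Newton's inequality give
\[
0<t\{q_2-t(1-2t)\}\le q_3\le\frac{q_2^2}{3(1-t)},
\]
where positivity follows from $q_2\ge t(2-5t)$. For fixed $q_2$, the right-hand side of \eqref{eq:four} is concave in $q_3$. So it suffices to consider the two ends of this interval.

By \eqref{eq:range}, the variable $x=t/e_2=8tr/3$ lies between
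\[
x_-=\frac{3t}{(1-t)(1+2t)}\qquad\text{and}\qquad x_+=\frac1{3(1-2t)} .
\]
At the upper end ($j=1$) and the lower end ($j=2$) of the interval for $q_3$, the expressions for $\Delta$ and $J$ become
\begin{align*}
2\Delta_1&=12-\frac9{1-t}-9x+18(1-t)x^2,& J_1&=\frac{3y(1-t)x}{1-(1-t)x},\\
2\Delta_2&=12-54x+27(3-4t)x^2,& J_2&=y+\frac{y(1-2t)x}{1-(2-3t)x}.
\end{align*}
Use $x^2\ge x_-x$ for $j=1$, and complete a square for $j=2$. This gives $2\Delta_j\ge\Lambda_j(x)$, where
\[
\Lambda_1(x)=3(1-4t)\Bigl\{\frac1{1-t}-\frac{3x}{1+2t}\Bigr\},\qquad
\Lambda_2(x)=\begin{cases}12-\dfrac{12}{3-4t}-18x,&y\le30,\\[2ex] 12-\dfrac{27}{4(3-4t)}-27x,&y>30.\end{cases}
\]
The $\Lambda_j$ are affine and the $J_j$ are convex on $[x_-,x_+]$. Hence
\[
F_j(x)=G_4\Bigl(a,\frac{3x}{8t}\Bigr)+\Theta_*\Lambda_j(x)-\Phi(J_j(x))
\]
is concave, and it remains to prove that $F_j(x_\pm)>0$ for $j=1,2$.

\smallskip\noindent\emph{Step 2: the point $x_+$.} Here $r\ge(y+2)/8$ and
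\[
J_1=\frac{3y(1-t)}{2-5t}\le J_2=2y+1+\frac3{y-3},\qquad \Lambda_1=3(1-4t)\Bigl\{\frac1{1-t}-\frac1{1-4t^2}\Bigr\}\ge0 .
\]
Each branch of $\Lambda_2(x_+)$ increases with $y$. Evaluation at $y=7.5$, $11$ and $30$ shows that $\Lambda_2\ge-1.05$ always and that $\Lambda_2\ge0$ for $y\ge11$. For $y\le11$ we have $\Theta_*\le\Theta(3)=16/15$, so $\Theta_*\Lambda_2\ge-1.2$. Also $\chi\ge(y-8)/(y+16)$ by Lemma~\ref{lem:aux}.

Let $y\le30$ and $u=y-6$. Then $\Phi(J_j)\le2.46u+12.82$, $24\sqrt2\,\eta>29$, and $\sqrt{1+u/8}-1\ge2u/(u+32)$. Hence
\begin{align*}
F_j(x_+)&\ge17.5+\frac{58u}{u+32}+\frac{3u(u-2)}{u+22}-1.2-2.46u-12.82\\
&=\frac{0.54u(u-9)^2+28.36u^2-503.66u+2449.92}{(u+32)(u+22)}>0,
\end{align*}
because the quadratic formed by the last three terms has negative discriminant.

Let $y>30$. Then $\Phi(J_j)\le2.82y-5.1$ and $24\sqrt2\,\eta>32$, so
\[
F_j(x_+)\ge0.18y+8\sqrt{2(y+2)}+\frac{1584}{y+16}-99.4 .
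\]
This exceeds $4$ at $y=30$. It is increasing, since $8/\sqrt{2(y+2)}>1584/(y+16)^2$ for $y\ge30$.

\smallskip\noindent\emph{Step 3: the value of $G_4$ at $x_-$.} We claim that
\begin{equation}\label{eq:G4}
G_4(a,r_-)\ge19.5-\frac{18}{y+3}\qquad\text{and}\qquad G_4(a,r_-)\ge24-165t .
\end{equation}
We have
\[
\frac18\ge r_--1=\frac{(y-4)^2}{8(y-1)(y+2)}\ge\frac{y-6}{8(y+3)},
\]
and $\mu_4(a,r_-)\ge\mu_4(2,9/8)>16$. This gives the first bound. For the second, put $\rho=8r_-/9\ge1/(1+t)$. Since $\eta\ge1-1/(2a)$ and $\chi\le1$,
\[
G_4(a,r_-)=36\eta\sqrt\rho+27\chi(\rho-1)-12-\frac{12a^2-21a-27}{a(a+2)(a+3)}\ge24-45t-\frac{30}a ,
\]
and $1/a\le4t$.

\smallskip\noindent\emph{Step 4: $F_1(x_-)>0$.} Here $J_1=9/(1-t)$ and $\Lambda_1=3(1-4t)^2/(1+2t)^2$. By Lemma~\ref{lem:aux} and $\ell<3/11$, we have $\Theta_*\ge\ell y-4/(1+11t)$. Using $\ell<3/11$ again,
\[
3\ell(y-1)-\Theta_*\Lambda_1\le\ell\Bigl\{\frac{36(1-t)}{(1+2t)^2}-3\Bigr\}+\frac{4\Lambda_1}{1+11t}\le R(t)-\frac9{11},
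\]
where
\[
R(t)=\frac{108(1-t)}{11(1+2t)^2}+\frac{12(1-4t)^2}{(1+11t)(1+2t)^2}.
\]
For $y\le30$, the first bound in \eqref{eq:G4} gives
\[
F_1(x_-)\ge\Bigl\{19.5-\frac{18}{y+3}-\frac9{11}\Bigl(5+\frac9{y-1}\Bigr)\Bigr\}-R(1/y).
\]
Both the braces and $R(1/y)$ increase with $y$. On $[7.5,20]$ the braces exceed $12.5$ and $R<11.81$. On $[20,30]$ the braces exceed $14.23$ and $R<14.14$.

For $y>30$, the inequalities $(1-t)(1+5t)\le(1+2t)^2$ and $(1-4t)(1+6t)\le1+2t$ show that
\[
R(t)\le\frac{108}{11(1+5t)}+\frac{12}{1+23t}.
\]
With the second bound in \eqref{eq:G4} the constant terms cancel, and
\[
F_1(x_-)\ge t\Bigl\{\frac{540}{11(1+5t)}+\frac{276}{1+23t}-\frac9{1-t}-183\Bigr\}>0 .
\]
Indeed, the braces decrease in $t$ and exceed $5$ at $t=1/30$.

\smallskip\noindent\emph{Step 5: $F_2(x_-)>0$.} Here $J_2=y+3y(y-2)/(y^2-5y+7)\le y+3+9/(y-3)$. For $y\le30$,
\[
\Lambda_2=8-\frac{16}{3y-4}-\frac{54y}{y^2+y-2}\ge8-\frac{6.5}y-\frac{52.5}y>0,
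\]
and therefore
\begin{align*}
F_2(x_-)&\ge19.5-\frac{18}y+(0.2295y-1.7)\Bigl(8-\frac{59}y\Bigr)-\frac9{11}\Bigl(2y-1+\frac{15}y\Bigr)\\
&\ge0.199y+\frac{70}y-6.83 .
\end{align*}
For $y>30$ we have $G_4\ge18.5$, and $x_-\le3t$ gives $\Lambda_2\ge9.64-81/y$. Therefore
\begin{align*}
F_2(x_-)&\ge18.5+(0.2295y-1.7)\Bigl(9.64-\frac{81}y\Bigr)-(1.819y-2.88)\\
&\ge0.393y+\frac{137}y-13.6 .
\end{align*}
Both lower bounds are positive by the arithmetic--geometric mean inequality.
\end{proof}

In dimension three, the composition is determined up to order by $t$ and $r$, so one concavity argument is enough.

\begin{theorem}\label{thm:three}
If $\ba\in[0.27,\infty)^3$, then $\tau_i^2(\ba)<w_i^2(\ba)$ for every $i\in[3]$.
\end{theorem}

\begin{proof}
We have $h(\alpha_m)<0.817$ and $a\ge0.27y$, and Lemma~\ref{lem:B} gives $B_3\ge7.59+5/(3a)$. Fix $a$ and $t$, and put $\zeta=t(1-t)/e_2=3t(1-t)r$. As $\pi_2$ decreases from $(1-t)/2$ to $t$, the variable $\zeta$ increases from $\zeta_-=4/(y+3)$ to $\zeta_+=(y-1)/(2y-3)$. Moreover,
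\begin{gather*}
J=\frac{y\zeta}{1-\zeta},\qquad \Delta=2-\frac{6\zeta(1-\zeta)}{1-t},\\
r_--1=\frac13-\frac3{y+3}+\frac1{3(y-1)},\qquad r_+=\frac{y^2}{3(2y-3)} .
\end{gather*}

\smallskip\noindent\emph{Step 1: $y\le9$.} If $y\le5$, then $S<7.09$ by \eqref{eq:crude}. Also $0\le\Delta\le2$ and $\Theta\ge\min\{0,(a-1)/3\}\ge-0.19/3$. So $E_i>7.59-0.26-7.09>0$.

If $5\le y\le9$, then $a\ge1.35$ and $r\le1.8$. For $a\ge2$ we have $\mu_3>8$. For $a\le2$ we have $\mu_3>7$ and $5/(3a)>r-1$. In both cases
\[
E_i\ge7.59+8(r-1)-0.817(y+J-3).
\]
This bound is concave in $\zeta$. Its values at $\zeta_-$ and $\zeta_+$ are
\[
8r_--0.41-0.817\Bigl(y+1+\frac4{y-1}\Bigr),\qquad 8r_+-0.41-0.817\Bigl(2y-2+\frac2{y-2}\Bigr).
\]
Both decrease on $[5,9]$, since $dr_-/dy\le3/64$ and $dr_+/dy\le1/6$. At $y=9$ they exceed $0.01$ and $0.68$, respectively.

\smallskip\noindent\emph{Step 2: reduction to three points for $y\ge9$.} Now $a\ge2.43$, $u:=\alpha_2+\alpha_3\ge0.27(y-1)>2$, and $\zeta_-\le1/3\le\zeta_+$. By \eqref{eq:hbar}, $S\le0.817(y-1)+\Psi$, where
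\[
\Psi=\sum_{m=2}^3\Bigl(\frac1{\pi_m}-1\Bigr)\bar h(\alpha_m)=J-1-\frac{(2a+1)(u+1)J}{4au+(2u+1)J}.
\]
The function $\Psi$ is convex in $J$, and it is increasing because $(2a+1)(u+1)<4au$. Hence it is convex in $\zeta$. Also $\Psi\le\bar h(0.27)(J-2)\le0.825(J-2)$. Next,
\[
\Delta\ge\Lambda(\zeta):=2-\frac{\min\{4\zeta+1/6,\,3/2\}}{1-t}\ge\frac{y-4}{2(y-1)}\ge\frac5{16}.
\]
By Lemma~\ref{lem:aux}, it follows that
\[
E_i\ge F(\zeta):=7.59+\frac5{3a}+(r-1)\mu_3+1.7(a-2)\Lambda(\zeta)-0.817(y-1)-\Psi .
\]
The function $F$ is concave on $[\zeta_-,1/3]$ and on $[1/3,\zeta_+]$. So it suffices to prove its positivity at $\zeta_+$, $1/3$ and $\zeta_-$. We will use $8\sqrt6\,\eta\ge17.24$.

\smallskip\noindent\emph{Step 3: the points $\zeta_+$ and $1/3$.} The bound $\chi\ge(a-1)/(a+10)$ of Lemma~\ref{lem:aux} and the lower bound on $\Lambda$ give
\[
12\chi\ge\frac{12y-45}{y+37.1},\qquad 1.7(a-2)\Lambda\ge0.2295y-2.3885+\frac{4.4}{y-1}.
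\]
At $\zeta_+$ we have $(y+1.5)/6\le r\le(y+2)/6$, so $1+\sqrt r\le1.8+r/3.2\le(y+37.1)/19.2$. Hence $\mu_3\ge(12y+286)/(y+37.1)>8.5$. Since $J-2\le y-1+2/7$,
\[
F(\zeta_+)\ge7.59+8.5\,\frac{y-4.5}6+0.2295y-2.3885-1.642(y-1)-0.236\ge0.004y+0.23>0 .
\]
At $\zeta=1/3$ we have $(y+1)/9\le r\le(y+2)/9$, so $1+\sqrt r\le1.6+r/2.4\le(y+37.1)/21.6$. Hence $\mu_3\ge(12y+327)/(y+37.1)>9.4$. Since $J=y/2$, the same substitution gives
\[
F(1/3)\ge0.044(y-1)+\frac{4.4}{y-1}-0.65\ge0.88-0.65>0 .
\]

\smallskip\noindent\emph{Step 4: the point $\zeta_-$.} Here $\alpha_2=\alpha_3=u/2$, so
\[
\Psi=\frac{y+1}{y-1}\Bigl(1+\frac1{u+1}\Bigr)\le1+\frac4{y-1}+\frac{46}{27y+73}\le1+\frac4{y-1}+\frac{1.75}{y+3}.
\]
As $r_-<4/3$ and $\chi\ge(y-7.5)/(y+16)$, we have $\mu_3\ge8+12\chi\ge20-282/(y+16)$. The sum $5/(3a)+1.7(a-2)\Lambda$ increases for $a\ge2.43$, so we may replace $a$ by $0.27y$ in it. Partial fractions give
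\begin{align*}
(r_--1)\Bigl(20-\frac{282}{y+16}\Bigr)&\ge6.666+\frac{5.07}{y+3}+\frac{1.13}{y-1}-\frac{153.6}{y+16},\\
(0.459y-3.4)\Lambda(\zeta_-)&\ge0.8415y-13.654+\frac{57.32}{y+3}+\frac{12.25}{y-1}.
\end{align*}
Adding the terms and applying Jensen's inequality to the three positive fractions, we get
\begin{align*}
F(\zeta_-)&\ge0.0245y+0.41+\frac{60.6}{y+3}+\frac{9.3}{y-1}+\frac{6.1}y-\frac{153.6}{y+16}\\
&\ge0.0245y+0.41+\frac{76}{y+2.3}-\frac{153.6}{y+16}\\
&\ge\frac{0.0245y(y-21)^2+1.88y^2-80y+877}{(y+2.3)(y+16)} .
\end{align*}
This is positive because $80^2<4\cdot1.88\cdot877$.
\end{proof}

\section{The value of the uniform threshold}\label{sec:threshold}

We can now state the main result. Its lower bounds are due to \citet[Section 6]{ot2026}. We rederive them briefly from \eqref{eq:identity}, using for $k=3$ a rounded version of the vector found by their numerical search.

\begin{theorem}\label{thm:main}
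Let $k\ge4$ and $c>0$. The inequalities $\tau_i^2(\ba)<w_i^2(\ba)$ hold for all $i\in[k]$ and all $\ba\in[c,\infty)^k$ if and only if $c\ge\ell_k$. In particular,
\[
c_k^*=\ell_k,\qquad k\ge4 .
\]
In dimension three, $0.26<c_3^*\le0.27$.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:five}--\ref{thm:three} give sufficiency and the bound $c_3^*\le0.27$. For necessity, let $\ba=(c,L,\dots,L)$ with $L\to\infty$. Then $r$ stays bounded, $\Theta/a\to1$, $\Delta\to n/(n-1)$ and $S/a\to h(c)/c$. By \eqref{eq:identity},
\begin{equation}\label{eq:limit}
\frac{E_i}{a}\longrightarrow\frac{2n}{n-1}-\frac{h(c)}c,\qquad i\ge2,
\end{equation}
and the limit is negative if $c<\ell_k$.

For $k=3$, take $\ba=(0.26,2.6,3.28)$. Then \eqref{eq:identity} gives $E_2+S<19.776$, whereas Lemma~\ref{lem:h} gives
\[
S>22.615\cdot0.82+1.361\cdot0.562+0.871\cdot0.549>19.787 .
\]
So $E_2<0$. By continuity, this remains true when $\alpha_1$ is slightly increased.
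\end{proof}

\begin{corollary}
The sequence $(c_k^*)_{k\ge3}$ is strictly increasing. Its limit $\ell_\infty$, the positive root of $x\psi_1(x)=3$, is the smallest constant $c$ such that $\min_m\alpha_m\ge c$ implies $\tau_i^2<w_i^2$ for all $i$ in every dimension $k\ge3$.
\end{corollary}

\begin{proof}
We have $c_3^*\le0.27<\ell_4$. Since $x\psi_1(x)=1+h(x)/x$ is continuous and strictly decreasing, $\ell_k$ increases strictly to $\ell_\infty$.
\end{proof}

The matrix $\mathbf W-\mathbf T$ is indefinite unless all parameters are equal \citep[Theorem 3]{ot2026}. Nevertheless, the ordering holds for all combinations with nonnegative weights. These include the parameters obtained by merging categories.

\begin{corollary}
Under the assumptions of any of Theorems~\ref{thm:five}--\ref{thm:three}, $\mathbf u^\top\mathbf T\mathbf u<\mathbf u^\top\mathbf W\mathbf u$ for every nonzero $\mathbf u\in[0,\infty)^k$. For $k\ge4$, the threshold $\ell_k$ cannot be lowered even for $\mathbf u=\mathbf 1$, which corresponds to the total concentration.
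\end{corollary}

\begin{proof}
By Proposition~\ref{prop:cov}, $\mathbf W-\mathbf T=\ba\mathbf d^\top+\mathbf d\ba^\top$ for some vector $\mathbf d$. The diagonal gives $d_i=(w_i^2-\tau_i^2)/(2\alpha_i)$, so
\[
\mathbf u^\top(\mathbf W-\mathbf T)\mathbf u=\frac{\mathbf u^\top\ba}{n^2(a+1)}\sum_iu_i\alpha_iE_i .
\]
This proves the first claim. Along $(c,L,\dots,L)$ with $c<\ell_k$, we have $\alpha_1E_1=O(a)$. For $i\ge2$, the ratio $\alpha_iE_i/a^2$ has a negative limit by \eqref{eq:limit}. This proves the second claim.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

For $k\ge4$, the uniform threshold for SA to outperform M2 in every component is decided by one limiting configuration, in which one parameter is fixed and the others diverge together. This answers the question of \citet{ot2026}. Together with our bound for $k=3$, it gives the best dimension-free constant $\ell_\infty$. Since M2 improves on M1 componentwise \citep[Theorem 2]{ot2026}, SA also outperforms M1 on the same regions.

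Two problems remain. The constant $c_3^*$ is located only within an interval of length $0.01$, and we have not determined the sharp threshold for the comparison of SA with M1.

\section*{Appendix}

The first lemma collects known properties of the trigamma function and the numerical values used above.

\begin{lemma}\label{lem:h}
The function $h$ is strictly decreasing on $(0,\infty)$, exceeds $1/2$, and satisfies
\[
\frac12+\frac1{6x}-\frac1{30x^3}<h(x)<\frac{x+1}{2x+1}.
\]
Moreover, $h(0.26)>0.82$, and \eqref{eq:constants} holds.
\end{lemma}

\begin{proof}
Let $\varphi(u)=u/(1-e^{-u})=u/2+(u/2)\coth(u/2)$. It is strictly convex, since $(u\coth u)''=2(u\coth u-1)/\sinh^2u>0$. Integrating $\psi_1(x)=\int_0^\infty\varphi(u)e^{-xu}\,du$ by parts twice gives
\[
h(x)=\frac12+\int_0^\infty\varphi''(u)e^{-xu}\,du,
\]
which proves the first two claims. The upper bound is the inequality $\psi_1(x)<x^{-2}+(x+\frac12)^{-1}$ of \citet{guo2015}; see also \citet[Lemma 4]{ot2026}. For the lower bound, the function $f(x)=1/x+1/(2x^2)+1/(6x^3)-1/(30x^5)$ satisfies
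\[
f(x)-f(x+1)=\frac1{x^2}-\frac{5x^2+5x+1}{30x^5(x+1)^5},
\]
and summation gives $f<\psi_1$. Since $h(x)=1-x+x^2\psi_1(x+1)$, these bounds imply
\[
f(x+2)<\frac{h(x)-1+x}{x^2}-\frac1{(x+1)^2}<\frac1{x+3/2}.
\]
Hence $h(0.26)>0.82$, $0.81<h(0.27)<0.817$ and $0.8<h(0.3)<0.805$. The decreasing function $h(x)/x$ is therefore above $3$ at $0.27$, below $3$ at $3/11$, and above $8/3$ at $0.3$. This gives \eqref{eq:constants}.
\end{proof}

\begin{lemma}\label{lem:aux}
The function $\eta$ is increasing and concave. On $[1,\infty)$, the functions $\chi$ and $\Theta$ are nonnegative and increasing, and $\chi\le1$. For $a>0$,
\[
\eta\ge1-\frac1{2a+3.4},\qquad \Theta\ge0.85(a-2),\qquad \chi\ge\frac{4a-8}{4a+17}.
\]
Also, $\Theta\ge a(a-1)/(a+3)$ for $a\ge1$, and $\chi\ge(a-1)/(a+10)$ for $a\ge2.3$. If $a\ge0.27y$ and $y\ge3$, then $\chi\ge(y-7.5)/(y+16)$.
\end{lemma}

\begin{proof}
The qualitative statements follow from
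\[
\eta^2=1-\frac1{a+2},\qquad \chi=\frac{a-1}a\cdot\frac{a+1}{a+2}\cdot\frac{a-1}{a+3},\qquad \Theta=(a-1)\frac{a+1}{a+2}\cdot\frac{a+1}{a+3}.
\]
After clearing denominators, the five bounds reduce, in order, to
\begin{gather*}
5a+1\ge0,\qquad (a-6)^2(3a+5)+4\ge0,\qquad a(a^2-5a+35)+17\ge0,\\
(a+1)^2\ge a(a+2),\qquad 5a^2-7a-10\ge0 .
\end{gather*}
The last claim follows from the third bound, since $(1.08y-8)/(1.08y+17)\ge(y-7.5)/(y+16)$ for $y\ge3$.
\end{proof}

\begin{lemma}\label{lem:B}
For $a>0$, we have $B_3(a)\ge7.59+5/(3a)$ and $B_4(a)>17.5$. If $k\ge5$ and $a\ge0.3k$, then
\[
\frac{B_k(a)}n-0.805(k-5)\ge\begin{cases}4\sqrt{10}\,\eta-4+8/45,&a\le3,\\ 8\sqrt2-4,&a\ge3.\end{cases}
\]
\end{lemma}

\begin{proof}
We have $B_3=8\sqrt6\,\eta-12+2/a+10/(a+2)$. The bound on $\eta$ in Lemma~\ref{lem:aux} gives
\[
B_3-7.59-\frac5{3a}\ge\frac1{3a}+\frac{10}{a+2}-\frac{9.8}{a+1.7}=\frac{1.6a^2-4.1a+3.4}{3a(a+2)(a+1.7)}>0 .
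\]
In the same way,
\begin{align*}
B_4-17.5&\ge1.44-\frac{17}{a+1.7}+\frac{6a^2+42a+24}{a(a+2)(a+3)}\\
&=\frac{(1.2a^2-0.6a-6)^2+0.088a^3+2.12a^2+0.888a+4.8}{a(a+1.7)(a+2)(a+3)}>0 .
\end{align*}
Now let $k\ge5$ and $a\ge0.3k$. Then
\[
\frac{B_k}n-\frac{B_5}4=(k-5)\Bigl\{\frac{8\eta}{\sqrt{2k}+\sqrt{10}}+\frac{a^3+a^2+2}{a(a+2)(a+3)}\Bigr\}.
\]
In the braces, $8\eta>6.76$, and the second term is at least $a/(a+5)\ge3k/(3k+50)$. The first term exceeds $0.81$ for $k\le13$. Each term exceeds $0.44$ for $14\le k\le72$. The second exceeds $0.81$ for $k\ge72$. So the braces always exceed $0.805$. Finally,
\[
\frac{B_5}4=4\sqrt{10}\,\eta-4+\frac{2(5-a)(a+1)}{a(a+2)(a+3)} .
\]
For $a\le3$, the last term is decreasing and hence at least $8/45$. For $3\le a\le5$, it is nonnegative and $4\sqrt{10}\,\eta\ge8\sqrt2$. For $a\ge5$, it is at least $-1/4$ and $4\sqrt{10}\,\eta>11.7>8\sqrt2+1/4$.
\end{proof}

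\end{document}
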